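# Oracle Aggregation Weights for Heterogeneous Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private federated learning (DPFL) with an untrusted server, clients add different and unknown amounts of noise to their updates. Robust-HDP (Malekmohammadi, Yu and Cao, 2024) weights them by estimated inverse noise. Its convergence bound nevertheless grows with the *sum* of the noise variances, and it has a floor whenever the weights differ from those of the objective. We propose Ridge-HDP, which keeps the clients' local training and changes the server. For nonconvex losses, it matches up to a constant the bound of the *best weight vector for the instance*, without knowing the noise levels or the data heterogeneity. The price is an additive term in which the number of clients replaces the model dimension. We show that this term is necessary up to logarithms. The guarantee extends, with the unavoidable heterogeneity floor, to any minority of clients that falsify their updates, even when they outnumber the low-noise honest clients.

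## 1 Introduction

When the server is not trusted, every client protects its records by running DPSGD (Abadi et al., 2016) with its own privacy budget. The updates can then differ in noise by orders of magnitude, and the server must decide how much weight each one deserves.

Malekmohammadi et al. (2024) estimate the noise by robust PCA and use inverse-variance weights $w^e$ in round $e$. Consider an objective $f=\sum_i\lambda_if_i$ with $\beta$-smooth, $L_0$-Lipschitz components and initial gap $\Delta$. After $E$ rounds, their Theorem 3.2 gives
$$\min_e\mathbb E\|\nabla f(\theta^e)\|^2\le\frac{12}{11E_{\min}-7}\Big(\frac{\Delta}{E\eta_l}+\Psi_\sigma+\Psi_p\Big).$$
Here client $i$ takes $E_i\ge E_{\min}$ local steps of size $\eta_l$, with gradient variance $\sigma_{i,\tilde g}^2$. Their constants satisfy $\Psi_\sigma\ge\beta\eta_l\sum_iE_i^2\sigma^2_{i,\tilde g}$ and $\Psi_p\ge\frac83L_0^2n\sum_iE_i^2\,\mathbb E(w_i^e-\lambda_i)^2$. So, for every $\eta_l$, the right side is at least
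$$2\sqrt{\beta\Delta\textstyle\sum_i\sigma^2_{i,\tilde g}/E}\;+\;2E_{\min}L_0^2\,\mathbb E\|w^e-\lambda\|_1^2.\tag{1}$$

This bound shows the cost of reweighting but none of its benefit. Moreover, noise alone cannot identify good weights: a quiet client may hold unrepresentative data, or may be quiet because its update is fabricated. We instead let clients *propose* directions and use fresh updates to *check* them. Checking takes place in the span of $n$ proposals, so even very noisy clients can do it well.

Our contributions are:

- An oracle inequality over all aggregation weights (Theorem 3.3). It replaces the sum of variances in (1) by a weighted variance, which is $(\sum_i\sigma_i^{-2})^{-1}$ for identical data, and it removes the floor.
- The same inequality, over all weightings of the honest clients, when a minority sends arbitrary messages.
- A variance-reduced version with privacy exponent $2/3$ that needs no privacy parameters from the clients (Theorem 3.4).
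- Lower bounds for the leading term and for the price of learning the weights (Theorems 4.1 and 4.2).

## 2 Related work

**Differential privacy.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(d)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(d')\in\mathcal S]+\delta$ for all events $\mathcal S$ and all datasets $d,d'$ differing in one record. We also use $\rho$-zCDP (Bun and Steinke, 2016). Adding $\mathcal N(0,\frac{S^2}{2\rho}I)$ to a query of sensitivity $S$ is $\rho$-zCDP. The parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. For smooth sample losses, Arora et al. (2023) and Lowy et al. (2023) obtain the exponent $2/3$ by privatizing SPIDER (Fang et al., 2018).

**Heterogeneous DPFL.** Song et al. (2015) adapt learning rates to given noise levels, and Liu et al. (2021) weight clients by reported budgets. Xu et al. (2026) also analyze convergence under unequal budgets. Wang et al. (2020) remove the bias of unequal local steps by normalizing updates, as we do. Weights have been learned from validation data or losses by Tupitsa et al. (2024) and in arXiv:2511.03529. Our server has no data of its own.

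**Falsified updates.** With a fraction $\alpha$ of Byzantine clients and a common variance $\sigma^2$, Karimireddy et al. (2022) and Shi et al. (2025) obtain the leading terms $\sqrt{\beta\Delta(\alpha+1/n)\sigma^2/E}+\alpha\zeta^2$, where $\zeta$ measures data heterogeneity. The matching lower bound of Shi et al. concerns servers that see messages only through a worst-case robust aggregator, so it does not apply here. Allouah et al. (2023), Islamov et al. (2026) and Xiang et al. (2026) combine robustness with privacy. Ng et al. (2026) treat contamination under unequal budgets for a univariate mean. We know of no earlier result that competes with the best unknown weighting of the honest clients.

**Borrowed tools.** Competing with the best convex combination of estimators is the aggregation problem of Nemirovski (2000) and Tsybakov (2003). Verifying untrusted candidates goes back to Charikar et al. (2017). We use online ridge regression (Vovk, 2001; Azoury and Warmuth, 2001), and we filter whole trajectories as Kane et al. (2024) do. Other tools are credited where they appear.

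## 3 The Ridge-HDP algorithm for heterogeneous DPFL

There are $n$ clients with public weights $\lambda_i>0$ summing to one, and the model has $p$ parameters. The honest clients form an unknown fixed set $\mathcal H$ with $\lambda(\mathcal H)\ge1-\alpha$, where $0\le\alpha<1/2$. The others may collude and send anything, knowing everything except future coin flips. The objective is
$$f=\sum_{i\in\mathcal H}\lambda_if_i\,/\,\lambda(\mathcal H).$$
The setting of Robust-HDP is $\alpha=0$. We write $\lesssim$ for inequality up to a factor that depends only on a lower bound for $1-2\alpha$.

| symbol | meaning |
|---|---|
| $N_i,\ b_i,\ z_i,\ c$ | dataset size, batch size, noise multiplier, clipping threshold |
| $u_i$ | message of client $i$, an estimate of $\nabla f_i(\theta)$ |
| $\sigma_i^2,\ s_i^2$ | bounds on the trace and on the top eigenvalue of $\mathrm{Cov}(u_i)$ |
| $\chi$ | bound on the bias of $u_i$ |
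| $\zeta^2$ | bound on $\sum_{i\in\mathcal H}\lambda_i\lVert\nabla f_i-\nabla f\rVert^2$ |
| $G^2$ | a crude bound on $\mathbb E\lVert u_i-\nabla f\rVert^2$, entering only through logarithms |

### 3.1 Noise level in clients' DP model updates

Client $i$ participates independently in each round with probability $\pi_i$. If it participates, it runs $E_i$ steps of DPSGD from the current model, and its model update $\Delta\tilde\theta_i$ is rescaled to $u_i=-\Delta\tilde\theta_i/(\pi_i\eta_lE_i)$. Otherwise $u_i=0$.

**Lemma 3.1.** Assume, as Malekmohammadi et al. do, that each honest $f_i$ is $\beta$-smooth and $L_0$-Lipschitz, that batch gradients are unbiased with variance at most $\sigma_{i,g}^2$, and that clipping is inactive. Put $\sigma^2_{i,\tilde g}=\sigma_{i,g}^2+pc^2z_i^2/b_i^2$. Then one may take
$$\chi=\beta\eta_l\max_{i\in\mathcal H}E_i(L_0+\sigma_{i,\tilde g}),\qquad \sigma_i^2=\frac1{\pi_i}\Big(\frac{2\sigma^2_{i,\tilde g}}{E_i}+2\chi^2+(1-\pi_i)L_0^2\Big).$$
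The same formula gives $s_i^2$ when $\sigma^2_{i,\tilde g}$ is replaced by $\sigma_{i,g}^2+c^2z_i^2/b_i^2$. Also, $G^2=4L_0^2+\max_i\sigma_i^2$ is valid.

The local step size affects neither privacy nor the server's step size, so $\chi$ can be made negligible. When privacy noise dominates, $s_i^2\approx\sigma_i^2/p$.

### 3.2 Optimum aggregation strategy

Let $\mathcal W$ be the set of probability vectors supported on $\mathcal H$. For $w\in\mathcal W$, define
$$V(w)=\sum_iw_i^2\sigma_i^2,\qquad B(w)=\sup_\theta\Big\|\sum_iw_i\nabla f_i(\theta)-\nabla f(\theta)\Big\|.$$
Tuned SGD with weights $w$ has the standard bound $O(\beta\Delta/E+\sqrt{\beta\Delta V(w)/E}+B(w)^2)$. Inverse-variance weights minimize $V$, with value $V^*=(\sum_{i\in\mathcal H}\sigma_i^{-2})^{-1}$. Weights proportional to $\lambda$ on $\mathcal H$ make $B$ zero. The best compromise depends on $\mathcal H$, the noise levels and the functions $f_i$, and the server knows none of these.

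### 3.3 Description of Ridge-HDP algorithm

Set $\mu=\beta\Delta/E$ and $\Gamma=(G^2+2E^3\beta\Delta)/\sqrt\mu$.

**Gradient estimates.** A *run* has $R$ steps and a block length $K$. At step $t$, the server broadcasts $\theta_t$ for $2K$ rounds.

- The *proposal* $x_{t,i}$ is the mean of client $i$'s first $K$ messages, clipped to norm $\Gamma$.
- The *check* $y_{t,i}$ is the mean of its last $K$ messages.

Let $X_t=[x_{t,1}|\cdots|x_{t,n}]$. For any sequence $y=(y_1,\dots,y_R)$ in $\mathbb R^p$, define
$$A_t=\mu I_n+\sum_{\tau\le t}X_\tau^\top X_\tau,\qquad(\mathcal Ly)_t=X_tA_t^{-1}\sum_{\tau\le t}X_\tau^\top y_\tau.\tag{2}$$
The server computes $Y_j=\mathcal L(y_{\cdot,j})$, the fit of client $j$'s checks by everyone's proposals. If $\alpha=0$, its gradient estimate is $\hat g_t=\sum_j\lambda_jY_{t,j}$. Otherwise it applies the robust mean of Lemma B.5 to the $Y_j$, with $\bar\alpha=2\alpha(1-\alpha)$.

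**Two kinds of runs.** $\mathrm{Probe}(\theta,T)$ has $R=1$ and $K=T$ at the point $\theta$, and returns $\|\hat g_1\|^2$.

$\mathrm{Descend}(R,T)$ has $K=\lfloor T/R\rfloor$. It starts at $\theta_1=\theta^0$, sets $\theta_{t+1}=\theta_t-\hat g_t/(2\beta)$, and returns a uniformly random one of $\theta_1,\dots,\theta_R$. As a safeguard, once $\|\hat g_t\|^2>4R\beta\Delta$, it stays at $\theta_t$ for the remaining steps and returns $\theta^0$.

**Algorithm 1 (Ridge-HDP).** Set $\phi\leftarrow\theta^0$. For $T=2,4,8,\dots$ with $12T\le E$:

1. $a\leftarrow\mathrm{Probe}(\phi,T)$.
2. $R\leftarrow\min\{T,\lceil128\beta\Delta/a\rceil\}$, with $R=T$ if $a=0$.
3. $\phi'\leftarrow\mathrm{Descend}(R,T)$.
4. If $\mathrm{Probe}(\phi',T)<a$, set $\phi\leftarrow\phi'$.

Return $\hat\theta=\phi$.

A stage uses at most $6T$ rounds, so the total is at most $E$.

### 3.4 Reliability of Ridge-HDP

For a run, write $\mathrm{Err}=\sum_{t\le R}\|\hat g_t-\nabla f(\theta_t)\|^2$.

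**Proposition 3.2.** Consider a run with $R\le E$ and arbitrary proposals of norm at most $\Gamma$. Suppose that, given the history through the proposals of step $t$, the honest checks $y_{t,j}$ are independent, have means within $\chi$ of $\nabla f_j(\theta_t)$, and have covariances $\preceq\bar s_j^2I$. Then for every $w\in\mathcal W$,
$$\mathbb E\,\mathrm{Err}\lesssim\mathbb E\sum_t\|X_tw-\nabla f(\theta_t)\|^2+R(\alpha\zeta^2+\chi^2)+\mu+\ell_\Gamma^4\,n\sum_{j\in\mathcal H}\lambda_j^2\bar s_j^2,$$
where $\ell_\Gamma=\log\big(nE(3+\Gamma^2/\mu)\big)$.

The last term has no factor $p$ and no factor $R$. The weights are paid for once per run.

### 3.5 Privacy analysis of Ridge-HDP

Each honest client performs at most $EE_i$ DPSGD steps at adaptively chosen points, and everything else is post-processing. Hence the privacy guarantee of Robust-HDP carries over. By Theorem 1 of Abadi et al. (2016), there are constants $c_1,c_2$ such that, with $q_i=b_i/N_i$ and $\epsilon_i<c_1q_i^2EE_i$, the transcript is $(\epsilon_i,\delta_i)$-DP for client $i$ whenever $z_i\ge c_2q_i\sqrt{EE_i\log(1/\delta_i)}/\epsilon_i$.

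### 3.6 The optimization side of Ridge-HDP

We assume only smoothness and second moments (Assumptions B.1 and B.2). By Lemma 3.1, these hold for DPSGD under the assumptions of the original theorem. Put
$$U=n\sum_{i\in\mathcal H}\lambda_i^2s_i^2,\qquad \ell=\log\big(nE(3+G^2/(\beta\Delta))\big).$$

**Theorem 3.3 (Ridge-HDP).** Let Assumptions B.1 and B.2 hold. Given only $E,\beta,\Delta,\alpha,\lambda$ and $G$, Algorithm 1 satisfies
$$\boxed{\ \mathbb E\|\nabla f(\hat\theta)\|^2\lesssim\min_{w\in\mathcal W}\Big\{\sqrt{\frac{\beta\Delta V(w)}E}+\frac{V(w)}E+B(w)^2\Big\}+\frac{\beta\Delta+\ell^4U}{E}+\alpha\zeta^2+\chi^2\ }$$
for every strategy of the falsifying clients.

**Discussion.** Take $\chi$ negligible.

*Comparison with (1).* Let $\alpha=0$, with full participation. Then $V(w)\lesssim\sum_iw_i^2\sigma^2_{i,\tilde g}/E_i$ and $B(w)\le L_0\|w-\lambda\|_1$. Apart from the $\tilde O(1/E)$ terms, each fixed $w$ therefore already improves both parts of (1), and the theorem takes the best $w$. The choice $w=\lambda$ shows that there is no floor. For identical data, the leading term is $\sqrt{\beta\Delta V^*/E}$. One algorithm achieves both. This addresses a limitation reported by Malekmohammadi et al., that noise-based weights can hurt on heterogeneous data.

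*Falsifying clients.* The floor $\alpha\zeta^2$ is unavoidable in general (Karimireddy et al., 2022). Now take identical data, uniform $\lambda$ and $n/4$ falsifiers. Let one honest client have per-coordinate variance $s_1^2$ and the others $s^2\gg ns_1^2$. Even a server that knew $\mathcal H$ and averaged over it would have $V\asymp ps^2/n$. Ridge-HDP attains $V\le ps_1^2$ with $U\le s^2$, although every falsifier can look as quiet as client 1.

*Fixed budgets.* With the calibration of Section 3.5 and full participation, privacy contributes order $c^2\log(1/\delta_i)/(N_i\epsilon_i)^2$ to $s_i^2/E$, and $p$ times as much to $\sigma_i^2/E$. These contributions do not decay with $E$. The gain is that $p$ multiplies only the optimally weighted noise, while the $\lambda$-weighted noise is multiplied by $n\ell^4$.

Proposition 3.2 allows arbitrary proposals, so clients may also use variance reduction.

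**Theorem 3.4.** Let Assumption B.1 hold. Let each honest $f_i$ be the mean of $N_i$ sample losses, and let the loss of every possible record be $c$-Lipschitz and $\beta$-smooth. Put $\nu_i=1/(N_i^2\rho_i)$ and $\nu(w)=p\sum_iw_i^2\nu_i$. Suppose that, in place of $G$, the server knows $c$ and some $Q\ge\max\{3,\ c^2/(\beta\Delta),\ \max_{i\in\mathcal H}p\nu_i\}$. Then an $E$-round variant of Ridge-HDP is $\rho_i$-zCDP for each honest client $i$, and
$$\mathbb E\|\nabla f(\hat\theta)\|^2\lesssim\min_{w\in\mathcal W}\Big\{\big(c\beta\Delta\,\nu(w)\big)^{2/3}+c^2\nu(w)+B(w)^2\Big\}+\log^4(nEQ)\,c^2n\sum_{i\in\mathcal H}\lambda_i^2\nu_i+\alpha\zeta^2+\frac{\beta\Delta}E.$$

For equal budgets, equal dataset sizes and uniform $w$, the first term is the leading term of Lowy et al. (2023). Here it holds at the best unknown weights and under falsification.

## 4 Lower bounds

Both results concern arbitrary randomized $E$-round servers under Assumptions B.1 and B.2 with $\chi=0$. The server may even know $\mathcal H$ and all noise levels.

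**RQ1: Can the leading term be improved?**

**Theorem 4.1.** Fix $\mathcal H$ and positive $(\sigma_i)_{i\in\mathcal H}$. For every server there is an instance, in some dimension, with identical $f_i$ and
$$\mathbb E\|\nabla f(\hat\theta)\|^2=\Omega\big(\min\{\beta\Delta,\sqrt{\beta\Delta V^*/E}\}\big).$$

Thus, for identical data and large $E$, Theorem 3.3 is optimal up to a constant for every noise profile.

**RQ2: Must the server pay $U/E$ to learn the weights?**

**Theorem 4.2.** Let $\alpha=0$, $n\ge4$ and $p=\lfloor n/4\rfloor$, and fix any $\lambda$. Let clients $1,\dots,2p$ be noiseless. Let each other client $j$ have noise $\mathcal N(0,s_j^2I)$, with $U>0$. Put $\beta\Delta=nU/E$. For every server there is an instance in which some $w\in\mathcal W$ has $V(w)=B(w)=0$, and yet $\mathbb E\|\nabla f(\hat\theta)\|^2=\Omega(U/E)$.

On these instances, the other terms of Theorem 3.3 total $nU/E^2$. So for $E\gg n$, the term $\ell^4U/E$ is tight up to its logarithms, even for Gaussian noise and no falsifiers.

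## 5 Conclusion

An untrusted server can match the best weighting of its honest clients without being told their noise levels, their data heterogeneity or their identities. Regressing fresh updates on earlier ones accounts for all three at once. In the worst case, its additive cost is necessary up to logarithms.

---

# Appendix

## A Notations and derivations

A sequence in $\mathbb R^p$ is identified with its concatenation, so $\|y\|^2=\sum_t\|y_t\|^2$. The subscript $\le t$ denotes a prefix. For a weight vector $q$, we write $q(\mathcal G)=\sum_{j\in\mathcal G}q_j$.

**Proof of Lemma 3.1.** Let $\bar u$ be the mean of the client's $E_i$ noisy gradients. Write $\bar u=\nabla f_i(\theta)+\xi+r$, where $\xi$ averages the gradient noises and $r$ averages $\nabla f_i(\theta_{i,k})-\nabla f_i(\theta)$ over the local iterates $\theta_{i,k}$.

The noises are martingale differences. So $\mathrm{Cov}(\xi)$ has trace at most $\sigma^2_{i,\tilde g}/E_i$ and top eigenvalue at most $(\sigma_{i,g}^2+c^2z_i^2/b_i^2)/E_i$.

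Each local iterate is within $\eta_lE_i(L_0+\sigma_{i,\tilde g})$ of $\theta$ in $L^2$, so $\mathbb E\|r\|^2\le\chi^2$. This bounds the bias, and $\mathrm{Cov}(\bar u)\preceq2\,\mathrm{Cov}(\xi)+2\,\mathrm{Cov}(r)$.

Finally, $m=\mathbb Eu_i=\mathbb E\bar u$ has norm at most $L_0$, and $\mathrm{Cov}(u_i)=\pi_i^{-1}\mathrm{Cov}(\bar u)+(\pi_i^{-1}-1)mm^\top$. The claims follow. ∎

## B Assumptions and lemmas

**Assumption B.1.** The function $f$ is $\beta$-smooth, $f(\theta^0)-\inf f\le\Delta$, and $\sum_{i\in\mathcal H}\lambda_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\zeta^2$ for all $\theta$.

**Assumption B.2.** On receiving $\theta$, honest client $i$ draws $u_i$, with fresh independent randomness, from a law depending on $i$ and $\theta$. This law satisfies
$$\|\mathbb Eu_i-\nabla f_i(\theta)\|\le\chi,\quad\operatorname{tr}\mathrm{Cov}(u_i)\le\sigma_i^2,\quad\mathrm{Cov}(u_i)\preceq s_i^2I,\quad\mathbb E\|u_i-\nabla f(\theta)\|^2\le G^2.$$

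**Lemma B.3 (Ridge operator).** Let the columns of each $X_t$ have norm at most $\Gamma$.

(a) For all $y$ and $w$, $\|\mathcal Ly-y\|^2\le\mu\|w\|^2+\sum_t\|X_tw-y_t\|^2$. In particular, $\|\mathcal Ly\|\le2\|y\|$.

(b) There are matrices $J_t\in\mathbb R^{n(2R+1)\times p}$, with $J_t$ depending only on $X_1,\dots,X_t$, such that for all $y$,
$$\|\mathcal Ly\|^2\le\Big\|\sum_tJ_ty_t\Big\|^2\le14\|y\|^2,\qquad\sum_t\|J_t\|_F^2\le4n\log(1+R\Gamma^2/\mu).$$

*Proof.* (a) This is the be-the-leader argument (Kalai and Vempala, 2005). Let $m_t$ be the minimum of $\mu\|w\|^2+\sum_{\tau\le t}\|X_\tau w-y_\tau\|^2$. Its minimizer $w_t$ satisfies $X_tw_t=(\mathcal Ly)_t$, so $m_t\ge m_{t-1}+\|(\mathcal Ly)_t-y_t\|^2$. Sum over $t$. For the second claim take $w=0$.

(b) Put $F_t=A_t^{-1/2}A_{t-1}^{1/2}$ and $W_t=A_t^{-1/2}X_t^\top$, so that $F_tF_t^\top+W_tW_t^\top=I$. Define
$$\mathbf z_0=0,\qquad\mathbf z_t=F_t\mathbf z_{t-1}+W_ty_t,\qquad o_t=(I-F_t^\top F_t)^{1/2}\mathbf z_{t-1}.$$
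Then $(\mathcal Ly)_t=W_t^\top\mathbf z_t$. With $N=F_t^\top F_t$, we have $F_t^\top W_tW_t^\top F_t=N-N^2\preceq I-N$. Hence $\|W_t^\top F_t\mathbf z_{t-1}\|\le\|o_t\|$, which gives
$$\|(\mathcal Ly)_t\|\le\|o_t\|+\|W_ty_t\|,\qquad\|\mathbf z_t\|^2+\|o_t\|^2-\|\mathbf z_{t-1}\|^2\le2\|o_t\|\|y_t\|+\|y_t\|^2.\tag{3}$$

Let $Z_t=(\mathbf z_t,o_1,\dots,o_t,0,\dots,0)\in\mathbb R^{n(R+1)}$, with blocks numbered $0,\dots,R$. Summing the second inequality in (3) gives $\|Z_R\|^2\le2\|Z_R\|\|y\|+\|y\|^2$. So $\|Z_R\|\le(1+\sqrt2)\|y\|$.

Let $O_t$ act on blocks $0$ and $t$ by Halmos's orthogonal dilation
$$\begin{pmatrix}F_t&(I-F_tF_t^\top)^{1/2}\\(I-F_t^\top F_t)^{1/2}&-F_t^\top\end{pmatrix},$$
and as the identity elsewhere. Then $Z_t=O_tZ_{t-1}+\iota W_ty_t$, where $\iota$ embeds into block $0$. Thus $J_t'=(O_t\cdots O_1)^\top\iota W_t$ satisfies $\|\sum_tJ'_ty_t\|=\|Z_R\|$.

Let $J_t''$ place $W_t$ in block $t$ of $\mathbb R^{nR}$, and let $J_t$ be $\sqrt2$ times $J_t'$ stacked on $J_t''$. Then
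$$\Big\|\sum_tJ_ty_t\Big\|^2=2\|Z_R\|^2+2\sum_t\|W_ty_t\|^2.$$
This is at least $\|\mathcal Ly\|^2$ by (3), and at most $14\|y\|^2$. Finally,
$$\|J_t\|_F^2=4\operatorname{tr}(I-A_t^{-1}A_{t-1})\le4\log(\det A_t/\det A_{t-1}),$$
and $\det(A_R/\mu)\le(1+R\Gamma^2/\mu)^n$. ∎

**Lemma B.4 (Diagonal domination).** Let $\eta_{t,j}\in\mathbb R^m$, for $t\le R$ and $j\le n$, be martingale differences in lexicographic order. Let $v_j\ge0$ and $D\ge n$ be constants. Suppose that $\sum_t\mathrm{Cov}(\eta_{t,j}\mid\text{past})$ is almost surely $\preceq v_jI$ and has trace at most $Dv_j$. Put $v=\sum_jv_j$ and $M_j=\sum_t\eta_{t,j}$. Then there are random $d_j\ge0$ such that
$$\Big\|\sum_ja_jM_j\Big\|^2\le\sum_jd_ja_j^2\ \text{ for all }a\in\mathbb R^n,\qquad\mathbb E\sum_jd_j\lesssim Dv\log^3(m+2D).$$

*Proof.* Assume $v>0$, and write $\ell_0=\log(m+2D)$. We use the following consequence of Lieb's theorem (Tropp, 2011). If adapted symmetric matrices $Y_k$ and predictable symmetric matrices $V_k$ satisfy $\mathbb E[e^{Y_k}\mid\text{past}]\preceq e^{V_k}$, then $\mathbb E\operatorname{tr}\exp(\sum_kY_k-\sum_kV_k)$ is at most their dimension. The truncation below follows an idea of Minsker (2018).

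*Small increments.* Put $\tau_k=2^k\sqrt v$ for $0\le k\le k^*=\lceil\log_4D\rceil$. Let $M^{(k)}$ be the matrix with columns $\sum_t\eta_{t,j}\mathbf 1\{\|\eta_{t,j}\|\le\tau_k\}$. Write $\mathrm{dil}(N)=\left(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right)$.

The function $\psi(x)=x\mathbf 1\{|x|\le1\}$ satisfies $e^{\psi(x)}\le1+x+x^2$ on $\mathbb R$. Take $H=\mathrm{dil}(\eta_{t,j}e_j^\top)/\tau_k$, whose nonzero eigenvalues are $\pm\|\eta_{t,j}\|/\tau_k$. Then
$$\psi(H)=H\,\mathbf 1\{\|\eta_{t,j}\|\le\tau_k\},\qquad\mathbb E[e^{\psi(H)}\mid\text{past}]\preceq\exp\mathbb E[H^2\mid\text{past}].$$
The matrices $\mathbb E[H^2\mid\text{past}]$ sum to at most $\Sigma/\tau_k^2$, where $\Sigma=\mathrm{diag}(vI_m,Dv_1,\dots,Dv_n)$. Therefore
$$Z=\max\Big\{0,\ \max_k\lambda_{\max}\big(\mathrm{dil}(M^{(k)})/\tau_k-\Sigma/\tau_k^2\big)\Big\}$$
satisfies $\mathbb Ee^Z\le1+(k^*+1)(m+n)$.

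Let $k(j)$ be the least $k$ such that $\tau_k^2\ge Dv_j$ and no $\|\eta_{t,j}\|$ lies in $(\tau_k,\tau_{k^*}]$. Take a unit vector $a$ supported on $\{j:k(j)=k\}$. Then $M^{(k^*)}a=M^{(k)}a$. Testing the definition of $Z$ on $(u,a)$, for unit $u$, gives $\|M^{(k)}a\|\le(Z+1)\tau_k$. By Cauchy–Schwarz over $k$, every $a$ satisfies
$$\|M^{(k^*)}a\|^2\le\sum_jd_j'a_j^2,\qquad d_j'=(k^*+1)(Z+1)^2\tau_{k(j)}^2.$$

By minimality, $\tau_{k(j)}^2\le v+4Dv_j+4\sum_t\|\eta_{t,j}\|^2$. So $\sum_j\tau^2_{k(j)}$ has mean at most $9Dv$. It is also always at most $4nDv$. For a large constant $C$, the bound on $\mathbb Ee^Z$ gives $\mathbb E[(Z+1)^2\mathbf 1\{Z>C\ell_0\}]\le1/n$. Splitting on this event yields $\mathbb E\sum_jd_j'\lesssim\ell_0^3Dv$.

*Large increments.* Let $N_j=M_j-M_j^{(k^*)}$ and $\Xi=\sum_{t,j}\|\eta_{t,j}\|\mathbf 1\{\|\eta_{t,j}\|>\tau_{k^*}\}$, so $\sum_j\|N_j\|\le\Xi$. With $d_j''=\Xi\|N_j\|$, Cauchy–Schwarz gives $\|\sum_ja_jN_j\|^2\le\sum_jd''_ja_j^2$.

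The conditional means of the summands of $\Xi$ total at most $Dv/\tau_{k^*}\le\sqrt{Dv}$. The remaining martingale has second moment at most $Dv$. Thus $\mathbb E\sum_jd_j''\le\mathbb E\Xi^2\le4Dv$. Take $d_j=2d_j'+2d_j''$. ∎

The next lemma is needed only when $\alpha>0$. It is a weighted form of online robust mean estimation (Kane et al., 2024). Their bound has a factor $\log R$, which would multiply our floor, so we give a direct proof. It combines the spectral filter (Diakonikolas et al., 2016; Zhu et al., 2020), an indefinite quadratic potential as in $H^\infty$ filtering (Hassibi et al., 1999), and the method of Lepskii (1991).

**Lemma B.5 (Robust mean of trajectories).** Let $0<\bar\alpha<1/2$ and $\kappa=1-2\bar\alpha$. There is a rule, depending only on $\lambda,\bar\alpha,\mu$, that computes $\hat g_t$ from $(Y_{\le t,j})_j$ and has the following property. Suppose that $\lambda(\mathcal G^c)\le\bar\alpha$ and that, for some $Y_0$ and all unit $u$,
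$$\sum_{j\in\mathcal G}\lambda_j\langle Y_j-Y_0,u\rangle^2\le\gamma.\tag{4}$$
Then $\bar Y=\sum_{j\in\mathcal G}\lambda_jY_j/\lambda(\mathcal G)$ satisfies $\|\hat g-\bar Y\|^2\le576\,\kappa^{-2}\bar\alpha\,(\mu+8\gamma/\kappa)$.

*Proof.* We first build a rule with a threshold $\Lambda$, and analyze it for $\Lambda\ge2\gamma/\kappa$.

*Step 1: filtering.* Start with $q=\lambda$. At time $t$, let $\bar Y_q$ be the $q$-weighted mean of the prefixes $Y_{\le t,j}$. While some unit $u$ gives scores $x_j=\langle Y_{\le t,j}-\bar Y_q,u\rangle$ with $\sum_jq_jx_j^2>\Lambda$, multiply each $q_j$ by $1-x_j^2/\max_{i:q_i>0}x_i^2$. Each pass zeroes a weight, so the loop ends.

We claim that $\mathcal G$ never loses more weight than $\mathcal G^c$. If this has held so far, then $q(\mathcal G)-q(\mathcal G^c)\ge\kappa$, so $q(\mathcal G^c)/q(\mathcal G)\le1-\kappa$. Let $S_g$ and $S_b$ be the sums of $q_jx_j^2$ over $\mathcal G$ and $\mathcal G^c$. Split $S_g$ into a variance part and a mean part, and use (4) and $\sum_jq_jx_j=0$:
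$$S_g\le\gamma+\frac{(\sum_{j\in\mathcal G^c}q_jx_j)^2}{q(\mathcal G)}\le\gamma+(1-\kappa)S_b.$$
If $S_g>S_b$, then $S_g+S_b<2\gamma/\kappa\le\Lambda$, a contradiction. The two losses are proportional to $S_g$ and $S_b$, so the claim follows.

*Step 2: output weights.* After the loop at time $t$, let $\mathcal S_t=\{j:q_j\ge\kappa\lambda_j/2\}$. These sets decrease from $\mathcal S_0=[n]$. Put
$$\|a\|_\lambda^2=\sum_j\frac{a_j^2}{\lambda_j},\qquad\Phi_t(a)=\frac{3\Lambda}\kappa\|a\|_\lambda^2-\Big\|\sum_ja_jY_{\le t,j}\Big\|^2.$$
For zero-sum $a$ supported on $\mathcal S_t$, the stopping condition and Cauchy–Schwarz bound the subtracted term by $(2\Lambda/\kappa)\|a\|_\lambda^2$. So $\Phi_t$ is positive definite on such vectors.

Set $\omega_0=\lambda$. Let $\omega_t$ minimize $\Phi_{t-1}(\omega-\omega_{t-1})$ over real vectors $\omega$ supported on $\mathcal S_t$ with sum one. Output $o_t=\sum_j\omega_{t,j}Y_{t,j}$, or $0$ if $\mathcal S_t$ is empty.

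Let $m=\lambda(\mathcal G\cap\mathcal S_R)$. By Step 1, $\mathcal G$ has lost weight at most $\bar\alpha$, and $q(\mathcal G)\ge\kappa$. Each member of $\mathcal G\setminus\mathcal S_R$ has lost at least half its weight. Hence $m\ge\kappa/2$ and $1-m\le3\bar\alpha$. Let $h$ be $\lambda$ restricted to $\mathcal G\cap\mathcal S_R$ and normalized. Then $\|\lambda-h\|_\lambda^2=1/m-1\le6\bar\alpha/\kappa$.

Since $h$ is feasible in every projection, Pythagoras gives
$$\Phi_t(\omega_t-h)+\Big\|o_t-\sum_jh_jY_{t,j}\Big\|^2=\Phi_{t-1}(\omega_t-h)\le\Phi_{t-1}(\omega_{t-1}-h).$$
Summing over $t$, we get $\|o-\sum_jh_jY_j\|^2\le\Phi_0(\lambda-h)\le18\bar\alpha\Lambda/\kappa^2$. By (4) and Cauchy–Schwarz, $\|\sum_jh_jY_j-\bar Y\|^2\le\gamma(1/m-1/\lambda(\mathcal G))\le3\bar\alpha\Lambda$. Therefore
$$\|o-\bar Y\|\le6\sqrt{\bar\alpha\Lambda}/\kappa.\tag{5}$$

*Step 3: unknown $\gamma$.* For $k\ge0$, let $o^k$ be the output for $\Lambda_k=4^k\mu$, and let $r_k=6\sqrt{\bar\alpha\Lambda_k}/\kappa$. Let $k(t)$ be the least $k$ such that $\|o^l_{\le t}-o^{l+1}_{\le t}\|\le3r_l$ for all $l\ge k$. Large thresholds filter nothing, so only finitely many $l$ matter. Set $\hat g_t=o_t^{k(t)}$.

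Let $k^*$ be the least $k$ with $\Lambda_k\ge2\gamma/\kappa$. By (5), $k(t)\le k^*$. Thus
$$\hat g_t-o_t^{k^*}=\sum_{l<k^*}\mathbf 1\{k(t)\le l\}(o_t^l-o_t^{l+1}).$$
The times with $k(t)\le l$ form a prefix, so the $l$-th summand has trajectory norm at most $3r_l$. Hence $\|\hat g-\bar Y\|\le4r_{k^*}$. Finally, $\Lambda_{k^*}\le\mu+8\gamma/\kappa$. ∎

**Lemma B.6 (Descent).** The output of Descend satisfies $\mathbb E\|\nabla f(\phi')\|^2\le(4\beta\Delta+\mathbb E\,\mathrm{Err})/R$. On every sample path,
$$\sum_t\beta^2\|\theta_{t+1}-\theta_t\|^2\le4\beta\Delta+\mathrm{Err},\qquad\beta^2\|\theta_{t+1}-\theta_t\|^2\le R\beta\Delta,\qquad\|\nabla f(\theta_t)\|^2\le2R^3\beta\Delta\quad(t\le R).$$

*Proof.* For any $g$, smoothness gives
$$4\beta\big(f(\theta)-f(\theta-g/(2\beta))\big)\ge\|\nabla f(\theta)\|^2+\tfrac12\|g\|^2-\|g-\nabla f(\theta)\|^2.$$
Let $t^*$ be the step at which the safeguard fires, or $R$ if it never does. Telescoping, with step $t^*$ treated as taken, gives
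$$\sum_{t\le t^*}\big(\|\nabla f(\theta_t)\|^2+\tfrac12\|\hat g_t\|^2\big)\le4\beta\Delta+\mathrm{Err}.$$
This proves the bound on the sum of squared steps. It also proves the output bound when the safeguard does not fire. When it fires, $2R\beta\Delta\le4\beta\Delta+\mathrm{Err}$, and $\|\nabla f(\theta^0)\|^2\le2\beta\Delta$ gives the same bound.

Every step actually taken has $\|\hat g_t\|^2\le4R\beta\Delta$. This and smoothness give the last two claims. ∎

**Lemma B.7 (Self-tuning).** Let $\Psi$ be a function such that $T\Psi(T)$ is nondecreasing and at least $\beta\Delta$. Suppose that at every stage $T$, conditionally on the history before the run concerned:

(i) each probe has $\mathbb E\,\mathrm{Err}\le C\Psi(T)$;

(ii) $\mathbb E\min\{a,\|\nabla f(\phi')\|^2\}\le a/16+C\Psi(T)$.

Then $\mathbb E\|\nabla f(\hat\theta)\|^2=O\big((C+1)\Psi(E)\big)$.

*Proof.* Let $e_1,e_2$ be the norms of the errors of the two probes. Whichever point is kept, its gradient norm is at most $\min\{\sqrt a,\|\nabla f(\phi')\|\}+e_1+e_2$. Also $a\le2\|\nabla f(\phi)\|^2+2e_1^2$ for the old $\phi$.

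Let $\mathcal A_T$ be the expected squared gradient norm after stage $T$. Squaring and using (i) and (ii) gives
$$\mathcal A_T\le\tfrac18\mathbb Ea+10C\Psi(T)\le\tfrac14\mathcal A_{T/2}+11C\Psi(T).$$
We have $\mathcal A_1\le2\beta\Delta\le2\Psi(1)$ and $\Psi(T/2)\le2\Psi(T)$. By induction, $\mathcal A_T\le(22C+2)\Psi(T)$. The last $T$, or $T=1$ if there is no stage, lies in $(E/24,E]$. So $\Psi(T)\le24\Psi(E)$. ∎

## C Proofs

**Proof of Proposition 3.2.** Let $\nabla=(\nabla f(\theta_t))_t$. For $j\in\mathcal H$, write $y_{\cdot,j}=\nabla+h_j+\xi_j$, where $\xi_{t,j}$ is $y_{t,j}$ minus its conditional mean. Then $h_{t,j}$ is within $\chi$ of $\nabla f_j(\theta_t)-\nabla f(\theta_t)$. On every sample path $\mathcal L$ is linear, so
$$Y_j=\mathcal L\nabla+\mathcal Lh_j+\mathcal L\xi_j.$$

*Signal.* By Lemma B.3(a),
$$\|\mathcal L\nabla-\nabla\|^2\le\mu+\sum_t\|X_tw-\nabla f(\theta_t)\|^2.\tag{6}$$

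*Noise.* The matrix $J_t$ is determined before the checks of step $t$ are drawn. So $\eta_{t,j}=\lambda_jJ_t\xi_{t,j}$, set to zero for $j\notin\mathcal H$, are martingale differences. Lemma B.3(b) gives $\sum_tJ_tJ_t^\top\preceq14I$. Hence Lemma B.4 applies with $v_j=14\lambda_j^2\bar s_j^2$ on $\mathcal H$ and $D=n\log(3+R\Gamma^2/\mu)$. With $S=\sum_jd_j$, we obtain
$$\Big\|\sum_{j\in\mathcal H}a_j\lambda_j\mathcal L\xi_j\Big\|^2\le\sum_{j\in\mathcal H}d_ja_j^2\ \text{ for all }a,\qquad\mathbb ES\lesssim\ell_\Gamma^4\,n\sum_{j\in\mathcal H}\lambda_j^2\bar s_j^2.\tag{7}$$

*The case $\alpha=0$.* Here $\|\sum_j\lambda_jh_j\|^2\le R\chi^2$. By (7) and $\|\mathcal L\|\le2$, we have $\|\hat g-\mathcal L\nabla\|^2\le8R\chi^2+2S$. Together with (6), this proves the claim.

*The case $\alpha>0$.* Put $\alpha'=\alpha(1-2\alpha)$ and $\mathcal G=\{j\in\mathcal H:d_j\le\lambda_jS/\alpha'\}$. Then $\lambda(\mathcal H\setminus\mathcal G)\le\alpha'$, so $\lambda(\mathcal G^c)\le\alpha+\alpha'=\bar\alpha$. Note that $1-2\bar\alpha=(1-2\alpha)^2$.

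Apply (7) with $a_j=b_j/\sqrt{\lambda_j}$, for unit vectors $b$ supported on $\mathcal G$. This shows $\sum_{j\in\mathcal G}\lambda_j\langle\mathcal L\xi_j,u\rangle^2\le S/\alpha'$ for all unit $u$. Also $\sum_{j\in\mathcal G}\lambda_j\|\mathcal Lh_j\|^2\le8R(\zeta^2+\chi^2)$. So (4) holds with $Y_0=\mathcal L\nabla$ and $\gamma=16R(\zeta^2+\chi^2)+2S/\alpha'$. Lemma B.5 holds path by path and yields
$$\|\hat g-\bar Y\|^2\lesssim\mu+\alpha R(\zeta^2+\chi^2)+S.\tag{8}$$

Since $\sum_{j\in\mathcal H}\lambda_j(\nabla f_j-\nabla f)=0$, Cauchy–Schwarz on $\mathcal H\setminus\mathcal G$ gives $\|\sum_{j\in\mathcal G}\lambda_jh_{t,j}\|\le\sqrt{\alpha'}\zeta+\chi$. Use $\lambda(\mathcal G)\ge1/2$, and (7) with $a=\mathbf 1_{\mathcal G}$, to get
$$\|\bar Y-\mathcal L\nabla\|^2\lesssim R(\alpha\zeta^2+\chi^2)+S.\tag{9}$$
Combine (6), (8) and (9), and take expectations. ∎

**Proof of Theorem 3.3.** Fix $w\in\mathcal W$ and put
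$$\Psi(T)=\sqrt{\frac{\beta\Delta V(w)}T}+\frac{\beta\Delta+V(w)+\ell^4U}T+B(w)^2+\alpha\zeta^2+\chi^2.$$

By Lemma B.6, every queried point has $\|\nabla f\|^2\le2E^3\beta\Delta$. So an honest unclipped proposal $\bar x$ has conditional second moment at most $2G^2+4E^3\beta\Delta$. Clipping moves it by
$$(\|\bar x\|-\Gamma)_+\le\|\bar x\|^2/(4\Gamma),\tag{10}$$
and therefore changes its mean by at most $\sqrt\mu/2$. Clipping is 1-Lipschitz, so it does not increase the total variance. It also preserves independence across clients. Hence
$$\mathbb E\|X_tw-\nabla f(\theta_t)\|^2\le V(w)/K+(B(w)+\chi+\sqrt\mu)^2.$$

Apply Proposition 3.2 with $\bar s_j^2=s_j^2/K$. Since $\ell_\Gamma\lesssim\ell$, $KR\ge T/2$ and $\mu\le\beta\Delta/T$, every run of stage $T$ satisfies
$$\mathbb E\,\mathrm{Err}/R\lesssim V(w)R/T+\Psi(T),$$
conditionally on the history before it. With $R=1$, this is condition (i) of Lemma B.7.

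Condition (ii) is trivial if $a=0$. Otherwise $4\beta\Delta/R\le a/32+4\beta\Delta/T$ and $R\le1+128\beta\Delta/a$. Lemma B.6 then gives
$$\mathbb E\|\nabla f(\phi')\|^2\le\frac a{32}+C\frac{\beta\Delta V(w)}{aT}+C\Psi(T).$$
Now (ii) follows from Jensen's inequality and $\min\{a,x/a\}\le\sqrt x$. Lemma B.7 completes the proof, because the algorithm does not depend on $w$. ∎

**Proof of Theorem 3.4.** *Protocol.* Keep Algorithm 1, but let each step take two rounds, one for proposals and then one for checks. The server announces $R$ and a period $P$. It uses $P=\lceil c/\sqrt a\rceil$ in Descend, and $P=1$ in probes or if $a=0$. With $\tilde\nu_i=3\nu_iE/T$, client $i$ releases:

- if $P$ divides $t-1$, the *anchor* $\nabla f_i(\theta_t)+\mathcal N(0,\lceil R/P\rceil c^2\tilde\nu_iI)$;
- otherwise, the *difference* $\nabla f_i(\theta_t)-\nabla f_i(\theta_{t-1})+\mathcal N(0,R\beta^2\|\theta_t-\theta_{t-1}\|^2\tilde\nu_iI)$;
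- in the second round, the check $\nabla f_i(\theta_t)+\mathcal N(0,Rc^2\tilde\nu_iI)$.

Its proposal is its last anchor plus its later differences, clipped to $\Gamma=\sqrt{\beta\Delta}\,(EQ)^{C_0}$ for a large absolute constant $C_0$.

*Privacy.* Under replacement of a record, gradients have sensitivity $2c/N_i$, and differences have sensitivity $2\beta\|\theta_t-\theta_{t-1}\|/N_i$. Each of the three kinds of release therefore costs at most $2T\rho_i/(3E)$ per run. A stage costs at most $6T\rho_i/E$, and the total is at most $\rho_i$.

*Error of a run.* Fix $w$, put $\tilde\nu=3\nu(w)E/T$, and let
$$\Psi(T)=\frac{\beta\Delta}T+(c\beta\Delta\tilde\nu)^{2/3}+c^2\tilde\nu+B(w)^2+\alpha\zeta^2+\log^4(nEQ)\,c^2n\sum_{i\in\mathcal H}\lambda_i^2\tilde\nu_i.$$

An honest unclipped proposal $\bar x_{t,i}$ equals $\nabla f_i(\theta_t)$ plus at most $R$ conditionally Gaussian increments. Steps are bounded by Lemma B.6, so Minkowski's inequality gives $\mathbb E\|\bar x_{t,i}\|^4\le(\beta\Delta)^2(EQ)^{O(1)}$. By (10), the mean squared clipping error is at most $\mu$.

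The noise increments are orthogonal across steps and clients, and each enters at most $P$ proposals. Therefore
$$\sum_t\mathbb E\Big\|\sum_iw_i(\bar x_{t,i}-\nabla f_i(\theta_t))\Big\|^2\le Rc^2\tilde\nu\lceil R/P\rceil+\tilde\nu RP\;\mathbb E\sum_{t<R}\beta^2\|\theta_{t+1}-\theta_t\|^2.$$
Apply Proposition 3.2 with $\chi=0$ and $\bar s_j^2=Rc^2\tilde\nu_j$. It shows that $\mathbb E\,\mathrm{Err}$ is finite and, with Lemma B.6, that
$$\mathbb E\,\mathrm{Err}\le C_1R\big(c^2\tilde\nu\lceil R/P\rceil+\Psi(T)\big)+C_1\tilde\nu RP\,(4\beta\Delta+\mathbb E\,\mathrm{Err}).\tag{11}$$
A probe releases no differences, so its last term is absent. This gives condition (i) of Lemma B.7.

*Condition (ii).* It is trivial if $a\ge16c^2$, since $\|\nabla f\|\le c$. It is also trivial if $a\le C_2\Psi(T)$, where $C_2\ge1$ is a constant. In the remaining case $P\le5c/\sqrt a$, and so
$$\tilde\nu RP\lesssim\frac{c^2\tilde\nu}a+\frac{c\beta\Delta\tilde\nu}{a^{3/2}}\le\frac2{C_2},\qquad c^2\tilde\nu\lceil R/P\rceil\le2c^2\tilde\nu+\frac{128\,c\beta\Delta\tilde\nu}{\sqrt a}\lesssim\Psi(T).$$
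Choose $C_2$ so that $C_1\tilde\nu RP\le1/2$. Then (11) gives $\mathbb E\,\mathrm{Err}\le4\beta\Delta+CR\Psi(T)$. By Lemma B.6,
$$\mathbb E\|\nabla f(\phi')\|^2\le8\beta\Delta/R+C\Psi(T)\le a/16+(C+8)\Psi(T).$$
Lemma B.7 completes the proof. ∎

**Proof of Theorem 4.1.** We use the following result of Arjevani et al. (2023, Theorem 3). There are absolute constants $c_3,c_4>0$ with this property. Let $\varepsilon^2\le c_3\beta\Delta$. Suppose a randomized algorithm reaches $\mathbb E\|\nabla f\|\le\varepsilon$ in every dimension, for every $\beta$-smooth $f$ with gap at most $\Delta$ and every unbiased gradient oracle of variance at most $\sigma_0^2$. Then it needs at least $c_4\beta\Delta\sigma_0^2/\varepsilon^4$ oracle calls.

Take $\sigma_0=\max_{i\in\mathcal H}\sigma_i$ and $f_i=f$, and let the clients outside $\mathcal H$ send zero. Simulate each message of client $i$ by averaging $\lceil\sigma_0^2/\sigma_i^2\rceil\le2\sigma_0^2/\sigma_i^2$ oracle calls. Assumption B.2 then holds with $s_i=\sigma_i$ and $G=\sigma_0$.

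Including one final call at $\hat\theta$, the server makes at most $3E\sigma_0^2/V^*$ calls. This is too few when $\varepsilon^2$ is a small enough constant times $\min\{\beta\Delta,\sqrt{\beta\Delta V^*/E}\}$. Jensen's inequality finishes the proof. ∎

**Proof of Theorem 4.2.** We use a hypercube prior, as is usual for aggregation (Tsybakov, 2003). Let $\theta^0=0$ and $f_j(\theta)=\frac\beta2\|\theta\|^2+\langle m_j,\theta\rangle$.

For $j>2p$, draw the coordinates of $m_j$ independently and uniformly from $\{\pm s_j/\sqrt E\}$. Put $M=p\sum_{j>2p}\lambda_js_j/\sqrt E$. For $k\le p$, set
$$m_{2k-1}=Me_k/\lambda_{2k-1},\qquad m_{2k}=-Me_k/\lambda_{2k}.$$
These pairs cancel in $f$, so $\nabla f(\theta)=\beta\theta+m$ with $m=\sum_{j>2p}\lambda_jm_j$. By Cauchy–Schwarz, $\|m\|^2\le pU/E$, so the initial gap $\|m\|^2/(2\beta)$ is at most $\Delta$.

The convex hull of $m_1,\dots,m_{2p}$ contains every $\pm Me_k$. Since $\|m\|_1\le M$, it contains $m$. The corresponding weights $w$ have $V(w)=B(w)=0$.

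Each message of a noisy client is $\beta\theta$ plus a fresh draw from $\mathcal N(m_j,s_j^2I)$. The noiseless clients reveal nothing about $m$. Give the server all $E$ draws of every client. The coordinates of the $m_j$ remain independent under the posterior. Each has expected posterior variance $c_5s_j^2/E$, where $c_5>0$ is the least mean squared error for a uniform sign observed in standard Gaussian noise. Hence, on average over the prior,
$$\mathbb E\|\nabla f(\hat\theta)\|^2=\mathbb E\|\beta\hat\theta+m\|^2\ge c_5\,p\sum_j\frac{\lambda_j^2s_j^2}E\ge\frac{c_5U}{8E}.$$
Some instance attains at least this average. ∎

## D Limitations and future works

The results concern a new server rule, and they do not sharpen the analysis of robust PCA itself. Ridge-HDP needs $\beta$, $\Delta$ and $\alpha$. It uses local steps only to reduce variance, and it requires independent participation with known probabilities.

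The lower bounds hold for the message model of Assumption B.2. They do not cover all private protocols, and they do not establish instance-wise optimality of the whole bias–variance trade-off. We have not optimized the constants or the factor $\ell^4$, and we report no experiments.
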